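# Many-to-One Stable Matching: A Short Proof of the Packing Theorem

Claude

*Autonomous unpublished manuscript*

Sethuraman, Teo, and Qian showed that a fractional stable matching of a university admissions problem with strict preferences can be packed greedily into unit bins, one per seat, in a way that agrees with the preferences of both sides. We give a simpler proof of their theorem, in full and directly from the Baïou–Balinski inequalities. Each student's fractions are stacked as intervals, and all the stacks are cut at one height. The total lengths above and below the cut satisfy one inequality at every university and the reverse inequality at every student, so equality holds everywhere. This determines the whole packing. The integrality of the Baïou–Balinski polytope, the rural hospitals theorem, and the existence of median stable matchings follow in a few lines each.

*Key words:* stable matching; university admissions; comb inequalities; bin packing; double counting

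*MSC2020 subject classification:* Primary: 91B68, 90C57; secondary: 90C05

## 1. Introduction

The stable matchings of Gale and Shapley [8] have a rich polyhedral theory. For one-to-one markets, Vande Vate [17] and Rothblum [14] described their convex hull by linear inequalities. Later proofs use duality (Roth et al. [13]), rounding of intervals (Teo and Sethuraman [16]), or an analysis of extreme points (Könemann et al. [11]). For many-to-one markets, Baïou and Balinski [3] obtained a description by *comb inequalities*. Fleiner [7] and Faenza and Zhang [4] gave other descriptions, valid in more general models.

**1.1. Problem description, motivation, and results.** The main theorem of Sethuraman, Teo, and Qian [15, Theorem 3.1] describes every solution of the Baïou–Balinski system. When the universities pack their fractions greedily from best to worst, each student's fractions are packed from worst to best, at heights that can be read from her own preference list.

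The proof in [15] has two stages. A preliminary lemma compares the best fractional partners on the two sides and reduces the problem to one in which all agents are fully matched. An induction then carries three assertions through the packing, applying a new comb inequality for each item. To deduce integrality, a further argument exchanges teeth between combs. The only other proof we know is Huang's [9], which extends this induction to laminar quotas.

We replace these arguments with one double count at an arbitrary height (Lemma 3.1). It uses one comb per university, needs no preliminary reduction, and assumes nothing about lower heights. It shows that at each height every university holds the best students who want it, and that the number it holds does not depend on the height. Following the greedy procedure is then bookkeeping, with no further use of the comb inequalities, and stability is immediate.

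Several ingredients come from earlier work. The intervals and their horizontal sections are those of [16] and [15, Equation (14)]; see also the monotone decompositions of Abeledo et al. [1]. In [15] the sections are analyzed by means of the packing, and we reverse that order. Forcing equality by counting on both sides of the market is a familiar device, used in [3] and [15, Lemma 3.1] for the bottom and top sections. Describing a stable matching as each university's choice among willing students is standard in the fixed-point approach (Adachi [2], Fleiner [6]). Our contribution is the comparison of lengths above and below the cut, which makes the count work at every height.

**1.2. Organization of the paper.** Section 2 fixes the model. Section 3 states and proves the packing theorem and derives its consequences; the proof itself is §3.3. Section 4 treats median matchings, and §5 concludes. None of the proofs relies on a cited result.

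## 2. The stable admissions model

Let $U$ be a finite set of universities, $A$ a finite set of students, and $\Gamma\subseteq U\times A$ the set of mutually acceptable pairs. Every agent ranks its acceptable partners strictly. University $u$ has a positive integer quota $q_u$. As in [15], we assume that its list contains at least $q_u$ students.

A *matching* is a set $\mu\subseteq\Gamma$ that uses each student at most once and each university $u$ at most $q_u$ times. We write $\mu(u)$ for the students of $u$ and $\mu(a)$ for the university of $a$. A pair $(u,a)\in\Gamma\setminus\mu$ *blocks* $\mu$ if $a$ is unmatched or prefers $u$ to $\mu(a)$, while $u$ has a free seat or prefers $a$ to some member of $\mu(u)$. A matching with no blocking pair is *stable*.

**2.1. Definitions and notation.** Preferences are written $>_u$ and $>_a$. For $x\in\mathbb R^\Gamma$ and $F\subseteq\Gamma$, let $x(F)$ be the sum of $x$ over $F$. We also put $x(u)=\sum_a x_{ua}$ and $x(a)=\sum_u x_{ua}$. The *shaft* and the *tooth* of $(u,a)\in\Gamma$ are
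$$S(u,a)=\{(u,b)\in\Gamma: b\ge_u a\},\qquad T(u,a)=\{(v,a)\in\Gamma: v\ge_a u\}.$$
Let $B$ be a set of $q_u$ students on the list of $u$, with least-preferred member $a$. The *comb* $C(u,B)$ is the union of $S(u,a)$ and the teeth $T(u,b)$, $b\in B$.

**2.2. The stable admissions polytope.** The set $P_{FSA}$ of *fractional stable matchings* consists of the vectors $x\ge 0$ such that
$$x(a)\le 1,\qquad x(u)\le q_u,\qquad x(C(u,B))\ge q_u \tag{1}$$
for all students, universities, and combs. Let $P_{SA}$ be the convex hull of the incidence vectors $\chi^\mu$ of the stable matchings.

We have $P_{SA}\subseteq P_{FSA}$. Indeed, if a stable matching has fewer than $q_u$ pairs in the shaft of $C(u,B)$, then it meets each of the $q_u$ disjoint teeth $T(u,b)$, since otherwise $(u,b)$ would block it.

## 3. Geometry of fractional stable admissions

**3.1. Decomposition.** Fix $x\in P_{FSA}$. An *item* is a pair $(u,a)$ with $x_{ua}>0$, and its size is $x_{ua}$. University $u$ owns $q_u$ bins $(i,u)$ of height 1, which are filled from the bottom. The packing procedure of [15] runs as follows until all items are packed.

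- In phase 0, each university $u$ puts its $q_u$ best items, or all of them if it has fewer, into separate bins. Bins left empty are discarded.
- In phase $t\ge1$, let $L_t$ be the set of bins, over all universities, that have the most free space. In any order, each bin of $L_t$ receives the best unpacked item of its owner.

A *step* is the placement of one item.

**Theorem 3.1** (Sethuraman, Teo, and Qian [15]). *Let $x\in P_{FSA}$. After any step, let $M_{i,u}$ be the set of items in bin $(i,u)$. If this set is nonempty, let $a_{i,u}$ be the student in it whom $u$ likes least, that is, the one on top.*

*(a) For every nonempty bin, with $a=a_{i,u}$,*
$$x\big(M_{i,u}\setminus\{(u,a)\}\big)+x\big(T(u,a)\big)=x(M_{i,u})+x\big(T(u,a)\setminus\{(u,a)\}\big)=1.$$

*(b) If the item $(v,a)$ has been packed and the item $(u,a)$ has not, then $u>_a v$.*

*(c) When a phase ends, the students $a_{i,u}$ are distinct, and they include every $a$ with $x(a)>0$.*

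The proof will also show that the procedure is well defined: a selected bin always has an item to receive, and that item fits. In fact we can say in advance where each item goes. For every $(u,a)\in\Gamma$, put
$$\ell_{ua}=1-x(T(u,a)),\qquad r_{ua}=\ell_{ua}+x_{ua},\qquad J_{ua}=[\ell_{ua},r_{ua}).$$
The nonempty intervals of student $a$ partition $[1-x(a),1)$, with better universities higher up. We shall see that item $(u,a)$ occupies exactly the heights $J_{ua}$ of its bin.

For $\alpha\in[0,1)$, define the *section*
$$\mu_\alpha=\{(u,a)\in\Gamma:\alpha\in J_{ua}\}.$$
A student $a$ on the list of $u$ is an *applicant* to $u$ at height $\alpha$ if $r_{ua}>\alpha$; here $x_{ua}=0$ is allowed. Let $B_u(\alpha)$ consist of the $q_u$ best applicants to $u$, or of all of them if there are fewer.

Finally, let $0=\alpha_0<\dots<\alpha_m=1$ be the *breakpoints*: the numbers $0$ and $1$ and the endpoints of the nonempty intervals. Every $r_{ua}$ is a breakpoint, so both $\mu_\alpha$ and $B_u(\alpha)$ are constant on each $[\alpha_t,\alpha_{t+1})$.

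**3.2. Example.** University $u_1$ has quota 2 and ranking $a_1>a_2>a_3>a_4$. Universities $u_2$ and $u_3$ have quota 1 and rankings $a_3>a_1$ and $a_4>a_2$, respectively. The table gives the students' lists and the intervals of a point $x$ that is the average of three stable matchings.

| Student | Second choice | First choice |
|---|---|---|
| $a_1$ | $u_1$: $[0,1/3)$ | $u_2$: $[1/3,1)$ |
| $a_2$ | $u_1$: $[0,2/3)$ | $u_3$: $[2/3,1)$ |
| $a_3$ | $u_2$: $[0,1/3)$ | $u_1$: $[1/3,1)$ |
| $a_4$ | $u_3$: $[0,2/3)$ | $u_1$: $[2/3,1)$ |

Phases 0, 1, and 2 pack the items whose intervals begin at $0$, $1/3$, and $2/3$. At height $\alpha=1/2$, the applicants to $u_1$ are $a_2,a_3,a_4$, and the best two form $\mu_\alpha(u_1)$. The intervals of $u_1$ have total length $2\alpha$ below this height and $2(1-\alpha)$ above it.

**3.3. Proof of Theorem 3.1.** We first write the comb inequalities in terms of the intervals. Let $S$ be an initial segment of the list of $u$ with $|S|\ge q_u$, and let $B\subseteq S$ with $|B|\le q_u$. Then
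$$\sum_{a\in S}x_{ua}\ \ge\ \sum_{b\in B}r_{ub}. \tag{2}$$
Since $r\ge0$, it suffices to check this when $|B|=q_u$. In that case the shaft of $C(u,B)$ has weight at most the left side, and the tooth of $b$ adds $1-r_{ub}$ to it. So (2) follows from $x(C(u,B))\ge q_u$.

**Lemma 3.1.** *Let $x\in P_{FSA}$. Then $x(a)\in\{0,1\}$ for every student $a$. For every university $u$ and every $\alpha\in[0,1)$,*
$$\mu_\alpha(u)=B_u(\alpha)\qquad\text{and}\qquad|\mu_\alpha(u)|=x(u).$$

*Proof.* We may assume that $\alpha$ is not a breakpoint; in particular, $0<\alpha<1$. Write $x=x^-+x^+$, where $x^-_{ua}$ and $x^+_{ua}$ are the lengths of the parts of $J_{ua}$ below and above $\alpha$.

*Universities.* Fix $u$, and put $B=B_u(\alpha)$ and $k=|B|$. If $k=q_u$, let $S$ be the list of $u$ down to the worst member of $B$. Otherwise let $S$ be the whole list. In both cases the applicants in $S$ are exactly the members of $B$. Thus $x^+_{ua}=0$ for $a\in S\setminus B$, while $x^+_{ub}=r_{ub}-\max\{\ell_{ub},\alpha\}$ for $b\in B$. By (2),
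$$x^-(u)\ \ge\ \sum_{a\in S}x^-_{ua}\ =\ \sum_{a\in S}x_{ua}-\sum_{b\in B}x^+_{ub}\ \ge\ \sum_{b\in B}\max\{\ell_{ub},\alpha\}\ \ge\ \alpha k. \tag{3}$$
Also $x^+(u)\le(1-\alpha)k$. If $k=q_u$, this follows by subtracting (3) from $x(u)\le q_u$. If $k<q_u$, it holds because at most $k$ intervals of $u$ reach above $\alpha$. Hence
$$\frac{x^+(u)}{1-\alpha}\ \le\ k\ \le\ \frac{x^-(u)}{\alpha}. \tag{4}$$

*Students.* The intervals of $a$ fill $[1-x(a),1)$, so $x^+(a)=\min\{x(a),1-\alpha\}\ge(1-\alpha)x(a)$. Equivalently,
$$\frac{x^+(a)}{1-\alpha}\ \ge\ \frac{x^-(a)}{\alpha}, \tag{5}$$
with equality only if $x(a)\in\{0,1\}$.

*The count.* Summing (4) over the universities and (5) over the students gives opposite inequalities between the same two numbers, $x^+(\Gamma)/(1-\alpha)$ and $x^-(\Gamma)/\alpha$. So equality holds throughout (4) and (5), and therefore throughout (3). In particular, $x(a)\in\{0,1\}$ and $x(u)=k$.

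Equality at the end of (3) gives $\ell_{ub}\le\alpha<r_{ub}$ for all $b\in B$, so $B\subseteq\mu_\alpha(u)$. Conversely, any $a\in\mu_\alpha(u)$ is an applicant and has $x^-_{ua}>0$, as $\alpha$ is not a breakpoint. Equality at the start of (3) puts $a$ in $S$, and hence in $B$. ∎

*Proof of Theorem 3.1.* Say that an item *enters* at $\ell_{ua}$ and *leaves* at $r_{ua}$. We check, for $t=0,\dots,m-1$ in turn, that

> phase $t$ packs exactly the items entering at $\alpha_t$, places them at height $\alpha_t$, and ends with $\mu_{\alpha_t}$ as the set of top items.

When phase $t$ begins, the unpacked items are those with $\ell_{ua}\ge\alpha_t$. They all belong to applicants at height $\alpha_t$, and the ones in $\mu_{\alpha_t}$ are those entering at $\alpha_t$. Since $\mu_{\alpha_t}(u)=B_u(\alpha_t)$, the entering items of $u$ are its best unpacked items. For $t=0$ they number $q_u$ or else are all the items of $u$, which settles phase 0.

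For $t\ge1$, the top items form $\mu_{\alpha_{t-1}}$. Every bin in use is therefore filled to at least $\alpha_t$, with equality exactly when its top item leaves at $\alpha_t$. Since $|\mu_\alpha(u)|$ is constant, each university has as many items entering at $\alpha_t$ as leaving. This number is positive for some university, because $\alpha_t$ is a breakpoint. So $L_t$ consists of the bins topped by leaving items, and phase $t$ covers these with the entering items. This proves the claim.

Thus each item occupies its interval $J_{ua}$. The items beneath it have total size $\ell_{ua}=1-x(T(u,a))$, which is (a). Items are packed in nondecreasing order of $\ell_{ua}$, and a student's higher intervals belong to her better universities, which gives (b). Finally, if $x(a)>0$, then $x(a)=1$ and the intervals of $a$ partition $[0,1)$. She therefore occurs exactly once in each $\mu_{\alpha_t}$, which gives (c). ∎

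**3.4. Consequences.** The theorem of Baïou and Balinski follows from Lemma 3.1 without reference to the bins.

**Theorem 3.2** (Baïou and Balinski [3]). $P_{FSA}=P_{SA}$.

*Proof.* Let $x\in P_{FSA}$. Each section $\mu_\alpha$ is a matching, because a student's intervals are disjoint and $|\mu_\alpha(u)|\le q_u$. Consider $(u,a)\in\Gamma\setminus\mu_\alpha$. If $a$ is unmatched, then $x(a)=0$ and $r_{ua}=1$. If she is matched to some $v<_a u$, then $r_{ua}\ge r_{va}>\alpha$. In either case she is an applicant outside $B_u(\alpha)$, so $u$ holds $q_u$ better students. Hence $\mu_\alpha$ is stable. As $J_{ua}$ has length $x_{ua}$,
$$x=\sum_{t=0}^{m-1}(\alpha_{t+1}-\alpha_t)\,\chi^{\mu_{\alpha_t}}\in P_{SA}.$$
The reverse inclusion was shown in §2.2. ∎

The preliminary lemma of [15] now comes out as a corollary.

**Corollary 3.1.** *If $x\in P_{FSA}$ and $0<x_{ua}<1$, then $x(a)=1$ and $x(u)=q_u$.*

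*Proof.* Lemma 3.1 gives $x(a)=1$. If $x(u)<q_u$, then $\mu_\alpha(u)$ is the set of all applicants to $u$. This set can only shrink as $\alpha$ grows, and its size is constant. So the set is constant, and $x_{ua}\in\{0,1\}$, a contradiction. ∎

Applying Lemma 3.1 and Corollary 3.1 to the average of all stable matchings gives the rural hospitals theorem (Roth [12]). The same students are matched in every stable matching, and a university with a free seat in one of them has the same students in all.

**Remark.** When $x(u)=q_u$, equality in the middle inequality of (3) says that the comb $C(u,\mu_\alpha(u))$ has weight exactly $q_u$. This is Lemma 3.3 of [15].

## 4. Application: fairness

Median stable matchings were found by Teo and Sethuraman [16] for one-to-one markets. The many-to-one case is due to Fleiner [5], Klaus and Klijn [10], and Sethuraman et al. [15]. We derive it from the sections. A university that fills its quota ranks its stable sets of students by their least-preferred members. Other universities, and unmatched students, have only one stable outcome.

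**Theorem 4.1.** *Let $\nu_1,\dots,\nu_N$ be stable matchings, and let $1\le j\le N$. Some stable matching gives each student the $j$th worst of her $N$ outcomes and each university the $j$th best of its $N$ outcomes, counted with multiplicity.*

*Proof.* Let $x$ be the average of the vectors $\chi^{\nu_i}$. The section $\mu_{(j-1)/N}$ is stable by the proof of Theorem 3.2. By the definition of the intervals, it gives each student her $j$th worst outcome. It also gives each university with a free seat its only outcome.

Now let $u$ fill its quota, and renumber the $\nu_i$ from best to worst for $u$. For each student $a$ on the list of $u$, put
$$K_a=\{i: a\in\nu_i(u)\},\qquad K'_a=\{i: a\in\mu_{(i-1)/N}(u)\}=\{N\ell_{ua}+1,\dots,Nr_{ua}\}.$$
Both sets have $Nx_{ua}$ elements. If $i\in K_a$ and $h\ge i$, then $u$ likes $a$ at least as much as the worst member of $\nu_h(u)$, so stability gives $\nu_h(a)\ge_a u$. Hence $x(T(u,a))\ge(N-i+1)/N$, that is, $i\ge N\ell_{ua}+1$.

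The sum of the elements of $K_a$ is therefore at least that of $K'_a$, with equality only if the sets coincide. Added over all $a$, both sums give $q_u(1+\dots+N)$. So $K_a=K'_a$ for all $a$, and $\mu_{(j-1)/N}(u)=\nu_j(u)$. ∎

For odd $N$, the choice $j=(N+1)/2$ gives every agent its median outcome.

## 5. Concluding remarks

The packing theorem rests on the opposition between (4) and (5). A student's intervals are at least as dense above a cut as below it, because they are stacked from the top. A university's intervals are at least as dense below the cut as above it, because of its quota and one comb inequality. Both sides are measuring the same intervals, so the densities agree.

The argument uses strict preferences and the fact that each student takes at most one seat. We have not treated the laminar and many-to-many systems of Huang [9], and it would be interesting to know whether a single cut suffices there as well.
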